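\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathbf A}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Mc}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\eps}{\varepsilon}

\title{Time-inconsistent singular control with heavy-tailed discount rates:\\ How fast an equilibrium control rate can explode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bodnariu, Lindensj\"o and Rodosthenous showed that a singular control problem with a non-exponential discount function $h(t)=\int e^{-qt}dF(q)$ can have an equilibrium whose control rate explodes at an inaccessible threshold. Their theory assumes that $F$ has a second moment, and in their example, which has two discount rates, the explosion is a simple pole. We keep their strategies, their equilibrium notion and the condition $\int q^{-1}dF<\infty$, and drop the second moment. Three critical tail indices appear: $1/2$, $1$ and $3/2$. For a general one-dimensional diffusion, control at a positive finite rate requires $1-h(t)=o(\sqrt t)$ as $t\downarrow0$, and a threshold above which the state jumps requires $F$ to have a finite mean. Both conditions are sharp for a Brownian inventory problem with quadratic cost and small volatility. There, an equilibrium exists if and only if $1-h(t)=o(\sqrt t)$. If the mean is finite, there is an equilibrium whose non-decreasing rate $u$ explodes at the inaccessible threshold $\beta=-h'(0)$, and every such equilibrium satisfies
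\[
\beta-x\ \asymp\ \int q\,\min\Big\{1,\sqrt{q(\beta-x)/u(x)}\Big\}\,dF(q),\qquad x\uparrow\beta .
\]
The explosion is therefore a simple pole exactly when $\int q^{3/2}dF<\infty$. Tails of index $\alpha\in(1,3/2)$ give the order $(2-\alpha)/(\alpha-1)$, and other choices of $F$ give arbitrarily fast explosions.
\end{abstract}

\section{Introduction}

This paper concerns a decision maker who pushes a one-dimensional diffusion downwards, at unit cost, in order to reduce a running cost. Costs are discounted by a weighted discount function $h(t)=\int e^{-qt}dF(q)$ in the sense of \cite{EWZ}. The problem is time-inconsistent, and following \cite{Strotz} one looks for equilibria between the successive selves of the decision maker. We ask how the tail of $F$, which describes the behaviour of $h$ over very short horizons, limits the form of an equilibrium.

Equilibria of reflection type for such problems were studied in \cite{LLY}. The reflecting candidate given by smooth fit need not be an equilibrium. This was shown in \cite{WW} for irreversible investment, with $F$ of finite mean, after a similar finding for stopping problems in \cite{TWZ}. Later papers treat a running minimum \cite{DGLL}, ambiguity about the discount rate \cite{CGLL}, regime switching \cite{ChGLL} and combined regular and singular control \cite{JLL}.

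Our starting point is the work of Bodnariu, Lindensj\"o and Rodosthenous \cite{BLR}. They introduced \emph{mild thresholds}, that is, points $\beta$ at which a control rate $u$ explodes so that the state cannot reach them. They proved a verification theorem under the standing assumption that $F$ has a finite second moment. For a geometric Brownian inventory with two sufficiently different discount rates, they computed an equilibrium with $u(x)\asymp(\beta-x)^{-1}$. This leaves open how far the moment assumption can be lowered, and whether the simple pole is a general feature of mild thresholds. To our knowledge, neither question has been answered.

Our contributions are the following.
\begin{enumerate}[(i)]
\item We prove two obstructions in the general model of \cite{BLR} (Theorem \ref{thm:nec}). An equilibrium can control at a positive finite rate only if $1-h(t)=o(\sqrt t)$, and it can prescribe jumps only if $F$ has a finite mean. In particular, the inventory problem of \cite{BLR} has no equilibrium in their class under the constant-sensitivity discount function $h(t)=\exp(-t^\alpha)$ of \cite{EP} with $0<\alpha\le1/2$.

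\item We prove a lower bound on the explosion, in the same model with drift and cost that are $C^{1,1}$ near the threshold. If an equilibrium has a mild threshold with $u(x)=O((\beta-x)^{-k})$, $k\ge1$, then $1-F(q)=O(q^{-(k+2)/(k+1)})$.

\item We show that the obstructions are sharp for a Brownian inventory with quadratic cost (Theorem \ref{thm:exist}). For small volatility, and for every volatility if $\int q^{3/2}dF=\infty$, an equilibrium exists if and only if $1-h(t)=o(\sqrt t)$. Every non-degenerate $F$ with $\int(q+q^{-1})dF<\infty$ yields a mild threshold equilibrium with a non-decreasing rate when the volatility is small. This includes the integrable hyperbolic discount functions.

\item In the same example we determine the rate near $\beta$, up to constants, for every mild threshold equilibrium with a non-decreasing rate (Theorem \ref{thm:law}). No regularity of the tail of $F$ is needed. The bound in (ii) is attained for every $k>1$, and no bound on the speed of explosion holds for all $F$.
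\end{enumerate}
For the Brownian inventory with small volatility and $1-F(q)\asymp q^{-\alpha}$, the results are summarised below. The last three lines describe the mild threshold equilibria with non-decreasing rate.
\begin{center}
\begin{tabular}{ll}
\toprule
$0<\alpha\le1/2$ & no equilibrium\\
$1/2<\alpha\le1$ & equilibria exist, and none prescribes a jump\\
$1<\alpha<3/2$ & $u(x)\asymp(\beta-x)^{-(2-\alpha)/(\alpha-1)}$\\
$\alpha=3/2$ & $u(x)\asymp(\beta-x)^{-1}\log^2(\beta-x)$\\
$\alpha>3/2$ & $u(x)\asymp(\beta-x)^{-1}$\\
\bottomrule
\end{tabular}
\end{center}
We do not claim that equilibria are unique.

With two discount rates, the indifference conditions in \cite{BLR} determine both cost functions explicitly. This is no longer so for general $F$. We instead take a fixed point among non-decreasing rates, and use an energy identity of fourth order to show that the decision maker is indifferent wherever the rate is positive. Several ingredients are borrowed. Differentiating the cost to obtain a stopping problem is classical \cite{KS}. Here the stopping is randomised, as in \cite{BCL}; see \cite{CS} for existence of Markovian randomised stopping equilibria. We regularise with the instantaneous gratification of \cite{HL}. We also use the rational case of the fact that the reciprocal of a Stieltjes function is a complete Bernstein function \cite[Chapter 7]{SSV}.

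Sections \ref{sec:model} and \ref{sec:adm} recall the framework. Section \ref{sec:nec} proves the necessary conditions, and Section \ref{sec:case} treats the Brownian inventory. Technical proofs are in the Appendix.

\section{Problem formulation}\label{sec:model}

\subsection{The model}
Let $W$ be a standard Brownian motion. For a non-decreasing, right-continuous, adapted process $D$ with $D_{0-}=0$, the state satisfies
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t-dD_t,\qquad X_{0-}=x\in(l,r).
\]
It may not jump below $l$. If it reaches $l$, then $X$ and $D$ are frozen.

\begin{assumption}[Standing assumption]
The functions $\mu$ and $\sigma>0$ are Lipschitz on $(l,r)$, and $r$ is inaccessible when $D=0$. The running cost $f:[l,r)\to[0,\infty)$ is continuous and non-decreasing.
\end{assumption}

We write $a=\sigma^2/2$, $\A\varphi=a\varphi''+\mu\varphi'$ and $g=f+\mu$.

\subsection{The discount function and the cost criterion}

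\begin{assumption}[Standing assumption]
We have $h(t)=\int e^{-qt}dF(q)$, where $F$ is a probability distribution on $(0,\infty)$ which is not a point mass and satisfies $\int q^{-1}dF(q)<\infty$.
\end{assumption}

Apart from excluding exponential discounting, these are the assumptions of \cite{BLR} without the second moment. For a given control strategy, put
\[
v_q(x)=\E_x\int_{[0,\infty)}e^{-qt}\big(f(X_t)dt+dD_t\big),\qquad V=\int v_q\,dF(q),\qquad M=\int qv_q\,dF(q).
\]
The cost criterion is $V$. The function $M$ may be infinite. Note that $v_q\ge0$ is non-increasing in $q$. We also use
\[
m=\int q\,dF\in(0,\infty],\qquad m(Q)=\int_{[Q,\infty)}q\,dF,\qquad \Gamma(Q)=\int_{(0,Q]}q^{3/2}dF,
\]
and the condition
\begin{equation}\label{H}
1-h(t)=o(\sqrt t)\quad\text{as }t\downarrow0.\tag{H}
\end{equation}
Since $1-h(t)=t\int_0^\infty e^{-qt}(1-F(q))dq$, condition \eqref{H} is equivalent to $1-F(q)=o(q^{-1/2})$. It holds if $m<\infty$.

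Positive constants $c,C$ may change from line to line. They may depend on the model, on $F$ and on the strategies considered. We write $\varphi\asymp\psi$ if $c\psi\le\varphi\le C\psi$ near the relevant limit.

\section{Strategies and equilibrium}\label{sec:adm}

\subsection{Generalised threshold strategies}
We use the strategies of \cite[Section 3]{BLR}. Such a strategy has a \emph{strong action region} $\Sc$ and a rate $u\ge0$. The set $\Sc$ is a finite, possibly empty, union of disjoint relatively closed intervals, which may be single points. The rate is c\`adl\`ag, with finitely many discontinuities on each compact subset of its domain. Outside $\Sc$ the control is $dD_t=u(X_t)dt$. At the left end point of a component of $\Sc$ the state is reflected downwards, and from the other points of the component it jumps to this end point. The \emph{mild action region} is $\Mc=\{x\notin\Sc:u(x)>0\}$.

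There is one exception. The left end point of a last component $[\beta,r)$ may be a \emph{mild threshold}. In that case $u$ is defined on $(l,\beta)$, $u(x)\to\infty$ as $x\uparrow\beta$, and $\beta$ is inaccessible from below. By \cite[Lemma 3.3]{BLR} and Feller's test, inaccessibility is equivalent to
\begin{equation}\label{scale}
\int^\beta\frac{dx}{w(x)}=\infty,\qquad\text{where } w(x)=\exp\int^x\frac{\mu-u}{a}.
\end{equation}
From $x\ge\beta$ the state then jumps to $\beta-\delta$, and $v_q(x)$ and $V(x)$ are defined as limits when $\delta\downarrow0$.

A strategy is \emph{admissible} if its state equation has a unique strong solution and its costs exist and are finite. Three types will be constructed below: \emph{absolutely continuous} strategies ($\Sc=\emptyset$), \emph{strong threshold} strategies ($u=0$, $\Sc=[\beta,r)$), and \emph{mild threshold} strategies ($\Sc=[\beta,r)$ with $\beta$ mild). Their state equations have unique strong solutions \cite[Remark 3.11]{BLR}.

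The next lemma, proved in the Appendix, replaces the integrability hypotheses of \cite{BLR}.

\begin{lemma}\label{lem:cost}
Consider an admissible strategy.
\begin{enumerate}[\rm(a)]
\item On an open interval $I$ disjoint from $\Sc$, we have $\A v_q-qv_q+f+u(1-v_q')=0$ a.e., and $qv_q$ is locally bounded uniformly in $q\ge1$. If $u$ is continuous on $I$, then $V\in C^2(I)$ and $M=\A V+f+u(1-V')$ on $I$.
\item Let $\beta$ be a mild threshold and $[x_1,\beta)\cap\Sc=\emptyset$. There is a constant $C$ such that
\[
v_q(x)\le v_q(x_1)+C,\qquad v_q'(x)\le1+C(\beta-x)
\]
for all $q$ and $x\in[x_1,\beta)$. In particular, $V=\int v_q\,dF$ holds also on $[\beta,r)$.
\end{enumerate}
\end{lemma}

\subsection{Equilibrium}
A \emph{deviation} at $x$ is a generalised threshold strategy whose state equation is uniquely solvable near $x$. If it does not jump at once, then near $x$ it consists of a bounded rate and, possibly, reflection at $x$. Let $(X,D)$ be generated by such a deviation, and let $\theta$ be the exit time of $X$ from $(x-\eps,x+\eps)$. Its gain against a strategy with costs $v_q$ and $V$ is
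\[
\mathcal G_\eps=V(x)-\E_x\Big[\int_0^\theta h(t)\big(f(X_t)dt+dD_t\big)+\int e^{-q\theta}v_q(X_\theta)\,dF(q)\Big].
\]

\begin{definition}[{Equilibrium, \cite[Section 3.6]{BLR}}]\label{def:eq}
An admissible strategy is an equilibrium if, at each $x\in(l,r)$,
\begin{enumerate}[\rm(i)]
\item $\limsup_{\eps\downarrow0}\mathcal G_\eps/\E_x\theta\le0$ for every deviation that does not jump at once;
\item $V(x)\le V(x')+x-x'$ for every deviation that jumps at once to $x'<x$.
\end{enumerate}
\end{definition}

Condition (ii) says that $V(x)-x$ is non-increasing. For condition (i) we use the decomposition
\begin{equation}\label{gain}
\begin{split}
\mathcal G_\eps={}&V(x)-\E_x\Big[V(X_\theta)+\int_0^\theta f(X_t)dt+D_\theta\Big]\\
&+\E_x\int_0^\theta(1-h(t))\big(f(X_t)dt+dD_t\big)+\E_x\int(1-e^{-q\theta})v_q(X_\theta)\,dF(q),
\end{split}
\end{equation}
together with the following estimates, also proved in the Appendix.

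\begin{lemma}\label{lem:exit}
For a deviation that does not jump at once, all small $\eps$ and all $t\ge0$,
\[
\E_x\theta\asymp\eps^2,\qquad \E_x\theta^2\le C\eps^4,\qquad \E_xD_\theta^2\le C\eps^2,\qquad \E_xD_{\theta\wedge t}\le C(\sqrt t+\eps^2).
\]
\end{lemma}

\section{Necessary conditions on the discount function}\label{sec:nec}

The main result of this section applies to every equilibrium of the general model.

\begin{theorem}[Necessary conditions]\label{thm:nec}
Consider an equilibrium.
\begin{enumerate}[\rm(i)]
\item If $\Mc\ne\emptyset$, then \eqref{H} holds.
\item If $\Sc$ has an interior point, then $m<\infty$.
\item Suppose that $\beta$ is a mild threshold and that $g$ has a Lipschitz derivative near $\beta$. Then
\begin{equation}\label{tail}
m(Q)\le Cv_Q(\beta)\qquad\text{for all }Q>0.
\end{equation}
If moreover $u(x)=O((\beta-x)^{-k})$ for some $k\ge1$, then $1-F(q)=O(q^{-(k+2)/(k+1)})$.
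\end{enumerate}
\end{theorem}

The reason for (i) is that a decision maker in $\Mc$ is indifferent to exerting control now. By reflecting the state she exerts an amount of order $\sqrt t$ within time $t$, and pays for it with a discount of order $1-h(t)$. The product must be $o(t)$.

\begin{corollary}\label{cor:none}
Let $(l,r)=(0,\infty)$, $\mu=0$ and $f(x)=x^2/2$, and let $\sigma(x)$ be constant or proportional to $x$. If \eqref{H} fails, there is no equilibrium.
\end{corollary}

\begin{proof}
If \eqref{H} fails, then $m=\infty$. So an equilibrium has $\Mc=\emptyset$ and $\Sc$ finite. From a large $x$ the state is then uncontrolled until the hitting time $\tau$ of $x/2$. Hence $V(x)\ge\frac{x^2}8\E_x\int_0^\tau h(t)dt\ge cx^2$, contrary to Definition \ref{def:eq}(ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:nec}}

We first recover, without moment assumptions, two of the conditions in the verification theorem of \cite{BLR}.

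\begin{lemma}\label{lem:indiff}
In an equilibrium, $M\le g$ on the interior of $\Sc$. On every open interval in $\Mc$ on which $u$ is continuous, $V'=1$ and $M=g$.
\end{lemma}

\begin{proof}
Near any point $x$ in question, $V$ is $C^2$ and every $v_q$ is continuous. By Lemma \ref{lem:exit},
\[
\E_x[(1-e^{-q\theta})v_q(X_\theta)]/\E_x\theta\to qv_q(x)\qquad\text{for each }q.
\]
Apply It\^o's formula to the first line of \eqref{gain} and Fatou's lemma to its last term. If the deviation has $D=0$ up to $\theta$, or if $V'=1$ near $x$, we obtain
\begin{equation}\label{key}
0\ \ge\ M(x)-\A V(x)-f(x)+\limsup_{\eps\downarrow0}\frac{\E_x\int_0^\theta(1-h(t))dD_t}{\E_x\theta}.
\end{equation}
Taking $D=0$ gives $M\le\A V+f$. In the interior of $\Sc$ we have $V'=1$, so this reads $M\le g$. In $\Mc$ it gives $u(1-V')\le0$, by Lemma \ref{lem:cost}(a). Since $V'\le1$, we get $V'=1$, and then $M=g$.
\end{proof}

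\emph{Proof of (i).} By right-continuity, $\Mc$ contains an open interval on which $u$ is continuous. Take $x$ in it and deviate by pure reflection at $x$. Then $X_\theta=x-\eps$, so $\E_xD_\theta\ge\eps-C\eps^2$. Take $t=c^2\eps^2$ with $c$ small and fixed. By Lemma \ref{lem:exit}, for small $\eps$,
\[
\E_x\int_0^\theta(1-h(s))dD_s\ge(1-h(t))\,\E_x[D_\theta-D_{\theta\wedge t}]\ge\tfrac\eps2\big(1-h(c^2\eps^2)\big).
\]
Since $M=\A V+f$ at $x$, \eqref{key} shows that the left-hand side is $o(\eps^2)$. This is \eqref{H}.

\medskip
\emph{Proof of (ii).} Let $x_1<x$ be interior points of one component of $\Sc$. Then $v_q(x)\ge x-x_1$ for all $q$. Hence $(x-x_1)\,m\le M(x)\le g(x)$.

\medskip
\emph{Proof of (iii). Step 1: the bound \eqref{tail}.} By (ii), $m<\infty$. Choose a continuity point $x_1$ of $u$ so close to $\beta$ that $[x_1,\beta)\subset\Mc$ and $g'$ is Lipschitz on $[x_1,\beta]$. Then $M(x_1)=g(x_1)<\infty$. By Lemma \ref{lem:cost}(b) and dominated convergence, $M$ is continuous on $[x_1,\beta]$. So $M=g$ there, by Lemma \ref{lem:indiff}. For $x>\beta$ the same lemma gives $g(\beta)+(x-\beta)\,m=M(x)\le g(x)$. Hence $g'(\beta)\ge m$.

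Let $0<y\le\beta-x_1$. The difference $v_q(\beta)-v_q(\beta-y)$ is at most $y+Cy^2$ for every $q$, by Lemma \ref{lem:cost}(b). For $q\ge Q$ it is also at most $v_Q(\beta)$. Thus
\[
my-Cy^2\le M(\beta)-M(\beta-y)\le\big(m-m(Q)\big)(y+Cy^2)+m(Q)v_Q(\beta),
\]
and so $(y-v_Q(\beta))\,m(Q)\le Cy^2$. If $2v_Q(\beta)<\beta-x_1$, we obtain \eqref{tail} by letting $y\downarrow2v_Q(\beta)$. Otherwise \eqref{tail} follows from $m(Q)\le m$.

\emph{Step 2: an upper bound for $v_Q(\beta)$.} Let $Q$ be large and $\delta=Q^{-1/(k+1)}$. Choose $\varphi\in C^2$ with $0\le\varphi'\le1$ and $|\varphi''|\le2/\delta$, such that $\varphi=0$ below $\beta-2\delta$ and $\varphi'=1$ above $\beta-\delta$. As $k\ge1$,
\[
\A\varphi+f+u(1-\varphi')\le C\delta^{-k}\quad\text{on }[x_1,\beta).
\]
Apply It\^o's formula to $e^{-Qt}\varphi(X_t)$ up to the hitting time of $x_1$. Since $\beta$ is inaccessible, this gives
\[
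v_Q(x)\le\varphi(x)+C\delta^{-k}/Q+v_Q(x_1)\le C\delta,\qquad x\in[x_1,\beta),
\]
where $v_Q(x_1)\le C/Q$ by Lemma \ref{lem:cost}(a). By \eqref{tail}, $Q(1-F(Q))\le m(Q)\le CQ^{-1/(k+1)}$. \qed

\section{Case study: a Brownian inventory problem}\label{sec:case}

From now on $(l,r)=(0,\infty)$, $\mu=0$, $\sigma>0$ is constant and $f(x)=x^2/2$. We construct a candidate for every $F$ in Section \ref{sec:cand}, verify it in Section \ref{sec:ver}, and find its order of explosion in Section \ref{sec:law}.

\subsection{Construction of a candidate with a non-decreasing rate}\label{sec:cand}

Let $\U$ be the set of non-decreasing, right-continuous functions $u:[0,\infty)\to[0,\infty]$. For $u\in\U$ put
\[
b=\inf\{u>0\},\qquad \beta=\inf\{u=\infty\}.
\]
The set $[\beta,\infty)$ stands for the strong action region. Let $\U_0\subset\U$ consist of the functions $u(x)=\int_0^x\gamma$, with $\gamma\ge0$ of at most linear growth. For $u\in\U_0$ define
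\[
L\varphi=(a\varphi'-u\varphi)'=a\varphi''-u\varphi'-\gamma\varphi,\qquad\varphi\in W^{2,\infty}_{\rm loc}[0,\infty).
\]
The following two lemmas on linear equations are proved in the Appendix.

\begin{lemma}\label{lem:comp}
Let $u\in\U_0$ and $\lambda>0$. If $(\lambda-L)\varphi\ge0$, $\varphi'(0)\le0$ and $\varphi\ge-C(1+x)$, then $\varphi\ge0$. For each measurable $p$ of at most linear growth, the problem $(\lambda-L)\varphi=p$, $\varphi'(0)=0$, has a unique solution $\varphi=R_\lambda p$ of at most linear growth.
\end{lemma}

\begin{lemma}\label{lem:bvp}
For $u\in\U$ and $q>0$ there is a unique $v_q\in C^1[0,\infty)$ whose derivative $z_q=v_q'$ has at most linear growth, is locally Lipschitz on $[0,\beta)$, and satisfies
\begin{equation}\label{ode}
az_q'+u(1-z_q)=qv_q-f\ \text{ a.e.\ on }(0,\beta),\qquad v_q(0)=0,\qquad z_q=1\text{ on }[\beta,\infty).
\end{equation}
It has the following properties.
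\begin{enumerate}[\rm(a)]
\item $z_q$ is non-increasing in $q$, and $0\le z_q(x)\le1+(x+\rho)/q$. One can take $\rho=\sqrt{a/q}$, or $\rho=x_1+a/u(x_1)$ for any $x_1$ with $u(x_1)>0$.
\item If $u\in\U_0$, then $z_q=R_q(x+\gamma)$. If $u_n\in\U_0$, $u_n\to u\in\U$ a.e.\ and $q_n\to q$, then the derivatives belonging to $(u_n,q_n)$ converge pointwise to $z_q$.
\item If $x<\beta<\infty$, then $1-z_q(x)\le qv_q(\beta)\min\{(\beta-x)/a,\,1/u(x)\}$.
\item If $u$ defines an absolutely continuous, a strong threshold or a mild threshold strategy, then $v_q$ is the cost of that strategy.
\end{enumerate}
\end{lemma}

We define $V$ and $M$ from these functions. If $u\not\equiv0$, then (a) and $\int q^{-1}dF<\infty$ show that $V\in C^1$ and $V'=\int z_q\,dF$.

We first treat finitely many discount rates of total weight less than one. The missing weight can be thought of as an infinite discount rate, and it keeps $u$ finite.

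\begin{proposition}\label{prop:finite}
Let $0<q_1<\dots<q_N$, and let $\pi_i>0$ satisfy $s:=\sum_i\pi_i<1$. There is $u\in\U_0$ such that $Z=\sum_i\pi_iz_{q_i}$ satisfies $Z\le1$ everywhere and $Z=1$ on $\{u>0\}$.
\end{proposition}

\begin{proof}
\emph{Step 1. An equation for $Z$.} The function $\hat h(\lambda)=\sum_i\pi_i/(q_i+\lambda)$ has negative derivative between its poles. So it has $N-1$ simple zeros $-\lambda_j$, with $q_j<\lambda_j<q_{j+1}$, and $1/\hat h$ has negative residues there. Hence
\[
\frac1{\hat h(\lambda)}=\frac\lambda s+H+\sum_jc_j\Big(1-\frac{\lambda_j}{\lambda_j+\lambda}\Big),\qquad H=\frac1{\hat h(0)}>0,\quad c_j>0.
\]
For $u\in\U_0$ we have $Z=\sum_i\pi_iR_{q_i}(x+\gamma)$. The identities $-LR_q=I-qR_q$ and $(q-\lambda)R_\lambda R_q=R_\lambda-R_q$ are the same as the rules for partial fractions. Therefore
\begin{equation}\label{Zeq}
-\frac1sLZ+HZ+\sum_jc_j\big(Z-\lambda_jR_{\lambda_j}Z\big)=x+\gamma .
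\end{equation}

\emph{Step 2. A fixed point.} Let $\bar\gamma(x)=s(1+x)/(1-s)$. The set $\mathcal C=\{\gamma:0\le\gamma\le\bar\gamma\}$ is convex, compact and metrisable in the weak topology of $L^2(e^{-x}dx)$. Weak convergence in $\mathcal C$ implies pointwise convergence of $u$. By Lemma \ref{lem:bvp}(a),(b), it then implies norm convergence of $Z=Z^\gamma$. Hence
\[
\gamma\ \mapsto\ \operatorname*{argmax}_{\tilde\gamma\in\mathcal C}\int_0^\infty\tilde\gamma\,(Z^\gamma-1)\,e^{-x}dx
\]
has a closed graph and non-empty convex values. Such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point \cite{Gl}. For this fixed point,
\begin{equation}\label{fp}
\gamma=0\ \text{ a.e.\ on }\{Z<1\},\qquad \gamma=\bar\gamma\ \text{ a.e.\ on }\{Z>1\}.
\end{equation}

\emph{Step 3. Proof that $Z\le1$.} On $\{Z>1\}$ the function $Z$ is $C^2$ and $\gamma(Z/s-1)\ge1+x$. There, \eqref{Zeq} gives
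\begin{equation}\label{over}
\frac1s(-aZ''+uZ')+HZ+\sum_jc_j\big(Z-\lambda_jR_{\lambda_j}Z\big)\le-1 .
\end{equation}
Choose $\nu>0$ so small that $\nu<\lambda_j$ for all $j$ and $H\ge\nu/s+\sum_jc_j\nu/(\lambda_j-\nu)$. Put $\psi(x)=\cosh(x\sqrt{\nu/a})$, so that $a\psi''=\nu\psi$ and $L\psi\le\nu\psi$.

Suppose that $\sup Z>1$. For small $\eps>0$, the function $Z-\eps\psi$ attains a maximum $Z_*>1$ at some $x_0\ge0$. At $x_0$ we have $Z'=\eps\psi'\ge0$ and $aZ''\le\eps\nu\psi$. This holds also if $x_0=0$, because $Z'(0)=\psi'(0)=0$. Lemma \ref{lem:comp} and $Z\le Z_*+\eps\psi$ give
\[
\lambda_jR_{\lambda_j}Z\le Z_*+\eps\psi\,\lambda_j/(\lambda_j-\nu).
\]
So the left-hand side of \eqref{over} at $x_0$ is at least $\eps\psi(x_0)\big(H-\nu/s-\sum_jc_j\nu/(\lambda_j-\nu)\big)\ge0$, a contradiction.

\emph{Step 4. Proof that $Z=1$ on $\{u>0\}$.} Suppose not. By \eqref{fp}, $u$ equals a constant $u_0>0$ on some component $J$ of $\{Z<1\}$. Since $u(0)=0$, we have $J=(x_1,x_2)$ with $x_1>0$. On $J$,
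\[
qz_q-az_q''+u_0z_q'=x .
\]
If $x_2=\infty$, linear growth would force $z_q=x/q+O(1)$, contrary to $Z\le1$. So $J$ is bounded, and by Step 3, $Z=1$ and $Z'=0$ at both of its ends.

Put $\varphi=(Z-1)\mathbf 1_J\in W^{2,\infty}$ and $p=-L\varphi$. Both vanish off $\bar J$, and $\varphi<0$ on $J$. Let
\[
\chi_j=1-\lambda_jR_{\lambda_j}(Z-\varphi).
\]
The function $(\lambda_j-L)\chi_j=\gamma+\lambda_j(1-Z+\varphi)$ is non-negative and vanishes on $J$. Thus $\chi_j\ge0$ by Lemma \ref{lem:comp}, and $L\chi_j=\lambda_j\chi_j$ on $J$. Since $\varphi-\lambda R_\lambda\varphi=R_\lambda p$, equation \eqref{Zeq} on $J$ becomes
\begin{equation}\label{gap}
\frac ps+H\varphi+\sum_jc_jR_{\lambda_j}p=\zeta,\qquad\text{where }\zeta:=x-H-\sum_jc_j\chi_j .
\end{equation}

We pair \eqref{gap} with $p$ in $L^2(w\,dx)$, where $w(x)=\exp(-\int_0^xu/a)$. Note that $wL\varphi=a(w\varphi')'-\gamma w\varphi$. On $J$ we have $-L\zeta=u_0+\sum_jc_j\lambda_j\chi_j>0$. As $\varphi=\varphi'=0$ at $x_1$ and $x_2$, two integrations by parts give
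\[
\langle\zeta,p\rangle=\langle-L\zeta,\varphi\rangle<0 .
\]
On the left-hand side, $\langle p,p\rangle\ge0$ and $\langle\varphi,p\rangle=a\int_Jw\varphi'^2\ge0$. Finally, for $\eta=R_{\lambda_j}p$,
\[
\langle\eta,p\rangle=\int_0^{x_2}w\big(a\eta'^2+(\lambda_j+\gamma)\eta^2\big)dx-a(w\eta\eta')(x_2)\ge0 .
\]
Indeed, $a\eta''=u\eta'+(\lambda_j+\gamma)\eta$ beyond $x_2$, so $(\eta\eta')(x_2)>0$ would make $|\eta|$ grow at least quadratically. The left-hand side of \eqref{gap} thus has a non-negative pairing with $p$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:cand}
There is $u\in\U$ with $b<\infty$ such that $M$ is finite and continuous, and
\begin{equation}\label{VI}
V'\le1,\qquad V'=1\text{ on }(b,\infty),\qquad aV''+f\ge M\ \text{ in distributions on }(0,\infty).
\end{equation}
\end{proposition}

\begin{proof}
For $n\ge2$ let $q^{(n)}=\min\{n,\lceil nq\rceil/n\}$. Apply Proposition \ref{prop:finite} to $1-1/n$ times the law of $q^{(n)}$ under $F$. Denote the resulting functions by $u_n$ and $Z_n$, and put $M_n=\sum_i\pi_iq_iv_{q_i}$. Summing \eqref{ode} gives
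\begin{equation}\label{approx}
aZ_n'+sf=M_n+u_n(Z_n-s)\ge M_n .
\end{equation}
By Helly's theorem we may assume that $u_n\to u\in\U$ at all continuity points of $u$. Lemma \ref{lem:bvp}(b) and Fatou's lemma give $\int z_q\,dF\le1$. This excludes $u\equiv0$, for which $qz_q=x+\sqrt{a/q}\,e^{-x\sqrt{q/a}}$.

Hence $u_n(x_1)\ge c$ for some $x_1$ and all large $n$. Since $q^{(n)}\ge\min\{q,1\}$, Lemma \ref{lem:bvp}(a) now justifies dominated convergence, and $Z_n\to V'$ pointwise. This proves the first two claims in \eqref{VI}. Integrating \eqref{approx} over an interval and using Fatou's lemma proves the third, and shows that $M$ is locally integrable. Each $v_q$ is continuous and non-decreasing in $x$. So $M$ is finite everywhere, and continuous by dominated convergence.
\end{proof}

Next we describe a rate on its mild action region. When $\beta<\infty$ we write
\[
U(y)=u(\beta-y),\qquad K(y)=yU(y).
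\]

\begin{lemma}\label{lem:mild}
Let $u\in\U$ satisfy $b<\beta$ and $V'=1$ on $(b,\beta)$. Then $b>0$ and $u$ is continuous on $(b,\beta)$. If $m<\infty$, then $\beta=m$ and, for $0<y<\beta-b$,
\begin{align}
y&=\int q\big(1-z_q(\beta-y)\big)dF(q),\label{id1}\\
K(y)&=\int q^2v_q(\beta-y)\,dF(q)-mf(\beta-y)-a.\label{id2}
\end{align}
In this case $\kappa=K(0+)$ exists in $(0,\infty]$, and $\kappa\ge c_F\min\{1,m-b\}$ with $c_F>0$ depending only on $F$. If also $\int q^{3/2}dF=\infty$, then $\kappa=\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1. The identities.} Integrating \eqref{ode} against $F$ gives $M=f$ on $(b,\beta)$. By Tonelli's theorem,
\begin{equation}\label{mean}
\int z_q(x)\,dF=1,\qquad\int qz_q(x)\,dF=x\qquad\text{for a.e.\ }x\in(b,\beta).
\end{equation}
By Fatou's lemma, $\int qz_q(x)dF\le x$ for every $x\in[b,\beta)$. As $\int z_q(b)dF=1$, this gives $b>0$. For $m=\infty$, the continuity of $u$ is proved in the Appendix.

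Let $m<\infty$. Then \eqref{mean} holds everywhere on $(b,\beta)$, by Lemma \ref{lem:bvp}(a) and dominated convergence. Since $z_q(x)$ is non-increasing in $q$, the probability measure $z_q(x)dF(q)$ is stochastically smaller than $F$. So $x\le m$, and hence $\beta\le m$. Letting $x\uparrow\beta$ in \eqref{mean} gives $\beta=m$, and \eqref{id1} follows.

Now multiply \eqref{ode} by $q$, integrate it over an interval and against $F$, and use \eqref{mean}. This gives \eqref{id2} for a.e.\ $y$. The integral in \eqref{id2} is monotone in $y$, so it is finite everywhere, and continuous by dominated convergence. As $u$ is right-continuous, \eqref{id2} holds for all $y$. It follows that $u$ is continuous on $(b,\beta)$ and that $\kappa$ exists.

\emph{Step 2. Lower bounds for $\kappa$.} Since $F$ is not a point mass, we can fix $N$ with $d:=\int\min\{q,N\}^2dF-m^2>0$. The function $2Nq-\min\{q,N\}^2$ is non-decreasing in $q$. By \eqref{id2}, $K$ is locally absolutely continuous. The stochastic ordering and \eqref{id1} give
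\[
-K'(y)\ge\int\min\{q,N\}^2z_q(\beta-y)\,dF-m^2\ge d-2Ny\quad\text{a.e.}
\]
Hence $\kappa\ge\frac d2\min\{\frac d{4N},m-b\}$.

For large $q$, integrate Lemma \ref{lem:bvp}(c) over $(\beta-q^{-1/2},\beta)$. This gives $v_q(\beta)\ge q^{-1/2}-v_q(\beta)/(2a)$, so $v_q(\beta)\ge cq^{-1/2}$. The last claim now follows from \eqref{id2} and monotone convergence.
\end{proof}

\subsection{Existence of an equilibrium}\label{sec:ver}

\begin{theorem}[Existence]\label{thm:exist}
There is $\sigma_0\in(0,\infty]$, depending on $F$ and equal to $\infty$ if $\int q^{3/2}dF=\infty$, such that for $\sigma<\sigma_0$ the Brownian inventory problem has an equilibrium if and only if \eqref{H} holds. In that case the equilibrium can be chosen with a non-decreasing rate, as follows.
\begin{enumerate}[\rm(i)]
\item If $m=\infty$, it is absolutely continuous.
\item If $m<\infty$, it is a strong threshold strategy with $\beta\ge m$, or a mild threshold strategy with $\beta=m$. For all sufficiently small $\sigma$ it is a mild threshold strategy.
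\end{enumerate}
\end{theorem}

\begin{proof}
Necessity of \eqref{H} is Corollary \ref{cor:none}. Assume \eqref{H} and take $u$ from Proposition \ref{prop:cand}.

\emph{Step 1. The possible forms of $u$.} If $\beta<\infty$, then $M(x)=M(\beta)+(x-\beta)\,m$ for $x>\beta$, so $m<\infty$. Thus $m=\infty$ implies $b<\beta=\infty$. By Lemma \ref{lem:mild}, $u$ is then continuous except possibly at $b$, and it defines an absolutely continuous strategy.

Suppose that $b=\beta$. By \eqref{VI}, $M\le f$ on $[\beta,\infty)$. We also have $M(\beta)\ge f(\beta)$. This is trivial if $\beta=0$. Otherwise $aV''=M-f$ on $(0,\beta)$, and $V'\le1=V'(\beta)$ forces $V''(\beta-)\ge0$. Comparing the right derivatives of $M$ and $f$ at $\beta$ now gives $m\le\beta$. So $u$ defines a strong threshold strategy with $\beta\ge m$.

In the remaining case $b<\beta=m<\infty$, by Lemma \ref{lem:mild}. If $\kappa>a$, then $1/w(x)\ge c/(\beta-x)$ near $\beta$. So \eqref{scale} holds, and $u$ defines a mild threshold strategy. This applies for every $\sigma$ when $\int q^{3/2}dF=\infty$.

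\emph{Step 2. Small volatility.} Let $m<\infty$. By Jensen's inequality we can fix $x_*$ and $b_*$ with
\[
\Big(\int q^{-1}dF\Big)^{-1}<x_*<b_*<m .
\]
Suppose that $b\ge b_*$. Then $qz_q-az_q''=x$ on $(0,b_*)$, with $z_q'(0)=0$ and $z_q\ge0$. By the maximum principle,
\[
z_q(x_*)\ge\frac1q\bigg(x_*-b_*\frac{\cosh(x_*\sqrt{q/a})}{\cosh(b_*\sqrt{q/a})}\bigg)^+ .
\]
As $a\downarrow0$, the $F$-integral of the right-hand side tends to $x_*\int q^{-1}dF>1$, contrary to $V'\le1$. So $b<b_*<m$ for small $\sigma$. This excludes a strong threshold, and Lemma \ref{lem:mild} gives $\kappa\ge c_F\min\{1,m-b_*\}>a$ for small $\sigma$.

\emph{Step 3. Verification.} By Lemma \ref{lem:bvp}(a),(d), the strategy is admissible, with costs $v_q$ and $V$. Definition \ref{def:eq}(ii) follows from $V'\le1$.

Consider a deviation that does not jump at once. By \eqref{VI}, $V$ is the sum of a convex $C^1$ function and a $C^2$ function $\Phi$ with $a\Phi''=M-f$. The It\^o--Tanaka formula and $V'\le1$ give
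\[
\E_xV(X_\theta)-V(x)\ge\E_x\int_0^\theta(M-f)(X_t)dt-\E_xD_\theta .
\]
Inserting this and $1-e^{-q\theta}\le q\theta$ in \eqref{gain}, we obtain
\begin{equation}\label{final}
\mathcal G_\eps\le\E_x\int_0^\theta\big(M(X_\theta)-M(X_t)\big)dt+\E_x\big[(1-h(\theta))(C\theta+D_\theta)\big].
\end{equation}
The first term is $o(\eps^2)$ because $M$ is continuous. By \eqref{H}, for each $\eta>0$ there is $C_\eta$ with $1-h(t)\le\eta\sqrt t+C_\eta t$ for all $t$. By Lemma \ref{lem:exit} and the Cauchy--Schwarz inequality, the second term is at most $C(\eta\eps+C_\eta\eps^2)\eps$. Since $\E_x\theta\ge c\eps^2$ and $\eta$ is arbitrary, Definition \ref{def:eq}(i) holds.
\end{proof}

\begin{remark}
Condition \eqref{H} arises because Definition \ref{def:eq} allows deviations by reflection. For deviations with bounded rate, the right-hand side of \eqref{final} is $o(\eps^2)$ for every $F$. We therefore make no claim of non-existence for notions such as that of \cite{JLL}, where a deviation grows at most linearly after its initial jump. Parts (ii) and (iii) of Theorem \ref{thm:nec}, and the estimates below, use only deviations that wait or jump.
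\end{remark}

\subsection{The order of the explosion}\label{sec:law}

For $m<\infty$ define
\[
\Psi(t)=\int q\min\{1,\sqrt{qt}\}\,dF(q),\qquad\text{so that}\qquad\Psi(1/Q)\asymp m(Q)+Q^{-1/2}\Gamma(Q).
\]
We can now state our main result. By Theorem \ref{thm:exist}, equilibria of the kind it describes exist for every $F$ with $m<\infty$ when $\sigma$ is small.

\begin{theorem}[Order of explosion]\label{thm:law}
For any $\sigma>0$, consider a mild threshold equilibrium of the Brownian inventory problem whose rate $u$ is non-decreasing. Then $\beta=m<\infty$ and
\[
\beta-x\ \asymp\ \Psi\Big(\frac{\beta-x}{u(x)}\Big)\qquad\text{as }x\uparrow\beta .
\]
\end{theorem}

\begin{proof}
We regard $u$ as an element of $\U$. By Theorem \ref{thm:nec}(ii) and Lemmas \ref{lem:indiff} and \ref{lem:bvp}(d), we have $m<\infty$ and $V'=1$ on $(b,\beta)$. So Lemma \ref{lem:mild} applies, and $\beta=m$.

Fix $y_0\in(0,(\beta-b)/2)$. On $(0,y_0]$ the function $K$ is bounded away from zero, since $\kappa>0$. By \eqref{id2} it is therefore comparable to $\int q^2v_q(\beta-y)dF$, which is non-increasing in $y$. Thus
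\begin{equation}\label{Kmon}
c\le K(y')\le CK(y),\qquad0<y\le y'\le y_0 .
\end{equation}
The function $U(y)/y$ is continuous and strictly decreasing, and it tends to $\infty$ as $y\downarrow0$. For $q\ge q_*:=U(y_0)/y_0$, define $\ell_q\in(0,y_0]$ by
\[
U(\ell_q)=q\ell_q,\qquad\text{so that}\qquad K(\ell_q)=q\ell_q^2 .
\]
The claim is that $\ell_Q\asymp\Psi(1/Q)$ as $Q\to\infty$. By Lemma \ref{lem:bvp}(a), there is $C_0\ge1$ with $0\le z_q\le C_0$ on $[0,\beta]$ for all $q\ge q_*$.

\emph{Step 1. Proof that $\ell_q/2\le v_q(\beta)\le C\ell_q$ for $q\ge q_*$.} Write $\ell=\ell_q$. By Lemma \ref{lem:bvp}(c), $z_q\ge1-v_q(\beta)/\ell$ on $(\beta-\ell,\beta)$. Integration gives $v_q(\beta)\ge\ell-v_q(\beta)$, which is the lower bound.

Next, integrate \eqref{ode} over $(\beta-2\ell,\beta-\ell)$. Since $u$ and $v_q$ are non-decreasing,
\[
q\ell\,v_q(\beta-2\ell)\le aC_0+\ell U(\ell)+\ell f(\beta)\le CK(\ell)=Cq\ell^2 .
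\]
Hence $v_q(\beta)\le v_q(\beta-2\ell)+2C_0\ell\le C\ell$.

\emph{Step 2. Proof that $\ell_Q\le C\Psi(1/Q)$.} Let $y=\ell_Q$. For $q_*\le q<Q$, Step 1 and \eqref{Kmon} give
\[
v_q(\beta)\le C\sqrt{K(\ell_q)/q}\le C\sqrt{K(y)/q}.
\]
For $q<q_*$ we have $v_q(\beta)\le C/q$ by Lemma \ref{lem:bvp}(a). In \eqref{id1}, use $z_q\ge0$ for $q\ge Q$ and Lemma \ref{lem:bvp}(c) for $q<Q$. This gives
\[
y\le m(Q)+\frac1{U(y)}\int_{(0,Q)}q^2v_q(\beta)\,dF\le m(Q)+C\frac{\sqrt{K(y)}}{U(y)}\big(1+\Gamma(Q)\big).
\]
Here $\sqrt{K(y)}/U(y)=Q^{-1/2}$, and $\Gamma(Q)\ge c$ for large $Q$. The bound follows.

\emph{Step 3. Proof that $\Psi(1/Q)\le C\ell_Q$.} By \eqref{tail} and Step 1,
\begin{equation}\label{mQ}
m(Q)\le C\ell_Q,\qquad Q\ge q_* .
\end{equation}
It remains to bound $\Gamma(Q)$. Put $I(Q)=\int_{(q_*,Q]}q^2\ell_q\,dF$ and $y=\ell_Q$. We split this integral into two parts.

If $\ell_q>4C_0y$, then $v_q(\beta-y)\ge\ell_q/2-C_0y\ge\ell_q/4$. By \eqref{id2}, these $q$ contribute at most $CK(y)=CQy^2$. The other $q$ lie in $[Q',Q]$, where $Q'=\min\{q\ge q_*:\ell_q\le4C_0y\}$. By \eqref{mQ}, they contribute at most $4C_0yQ\,m(Q')\le CQy^2$. Thus
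\[
I(Q)\le CQ\ell_Q^2\qquad\text{for all }Q\ge q_* .
\]
As measures on $(q_*,\infty)$, we therefore have $dI=\sqrt q\,\ell_q\,d\Gamma\ge c\sqrt I\,d\Gamma$. The function $I$ is non-decreasing, right-continuous and positive $d\Gamma$-a.e.\ on $(q_*,\infty)$. It follows that
\[
c\big(\Gamma(Q)-\Gamma(q_*)\big)\le\int_{(q_*,Q]}\frac{dI}{\sqrt I}\le2\sqrt{I(Q)}\le C\sqrt Q\,\ell_Q .
\]
Finally, $\sqrt Q\,\ell_Q\ge c$ by \eqref{Kmon}. So $Q^{-1/2}\Gamma(Q)\le C\ell_Q$, and together with \eqref{mQ} this completes the proof.
\end{proof}

\begin{corollary}\label{cor:law}
The equilibria in Theorem \ref{thm:law} have the following properties as $x\uparrow\beta$.
\begin{enumerate}[\rm(i)]
\item $(\beta-x)u(x)$ has a limit in $(0,\infty]$, which is finite if and only if $\int q^{3/2}dF<\infty$.
\item If $1-F(q)\asymp q^{-\alpha}$, then $u(x)\asymp(\beta-x)^{-(2-\alpha)/(\alpha-1)}$ for $1<\alpha<3/2$, and $u(x)\asymp(\beta-x)^{-1}\log^2(\beta-x)$ for $\alpha=3/2$.
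\item For every non-increasing $\varphi:(0,1]\to[1,\infty)$ there is an $F$ with $m<\infty$ for which these equilibria satisfy $u(x)\ge\varphi(\beta-x)$ near $\beta$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $y=\beta-x$ and $t=y/U(y)$, so that $y\asymp\Psi(t)$.

(i) The limit is $\kappa$. We have $\sqrt{K(y)}=y/\sqrt t\asymp\int q\min\{t^{-1/2},\sqrt q\}\,dF$, and this integral increases to $\int q^{3/2}dF$ as $t\downarrow0$.

(ii) Integration by parts gives
\[
\Psi(t)=\tfrac32\sqrt t\int_0^{1/t}\sqrt q\,(1-F(q))dq+\int_{1/t}^\infty(1-F(q))dq .
\]
So $y\asymp t^{\alpha-1}$ in the first case and $y\asymp\sqrt t\log(1/t)$ in the second. It remains to solve for $U(y)=y/t$.

(iii) For $j\ge1$, let $F$ give mass $2^{-j}/Q_j$ to the point $Q_j=4^{j+1}\varphi(4^{-j-1})$, and put the remaining mass at $1$. Then $m<\infty$. If $4^{-j-1}<y\le4^{-j}$ and $U(y)<\varphi(y)$, then $1/t<Q_j$. Hence $y\ge c\Psi(t)\ge c2^{-j}\ge c\sqrt y$, which is impossible for small $y$.
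\end{proof}

\begin{remark}[Sharpness]
Theorem \ref{thm:exist} shows that the conclusions of Theorem \ref{thm:nec}(i) and (ii) cannot be strengthened. Corollary \ref{cor:law}(ii) with $\alpha=(k+2)/(k+1)$ shows that the tail bound in Theorem \ref{thm:nec}(iii) is attained for each $k>1$. For $k=1$, Corollary \ref{cor:law}(i) shows that the exponent $3/2$ cannot be increased. In all these examples the noise is Brownian and the cost is $x^2/2$, so the order of explosion is determined by the discount function alone.
\end{remark}

\appendix
\section{Appendix}

\begin{proof}[\bf Proof of Lemma \ref{lem:cost}]
(a) Let $[x_1,x_2]\subset I$. By the strong Markov property, $v_q$ solves the stated equation on $(x_1,x_2)$ with its own boundary values, and $v_q\le C+v_q(x_1)+v_q(x_2)$ there.

Let $I'\subset(x_1,x_2)$ be a compact interval. Take a $C^2$ function $\varphi\ge0$ that vanishes on $I'$ and is at least $v_1$ at $x_1$ and $x_2$. For $q\ge1$ and a suitable $C$, the function $\varphi+C/q$ is a supersolution. So $qv_q\le C$ on $I'$.

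Hence $(1+q)v_q\le C(1+v_q(x_1)+v_q(x_2))$ on $I'$ for all $q$. By the equation, the mean value theorem and Gronwall's lemma, the same bound holds for $|v_q'|$ and $|v_q''|$. This bound is $F$-integrable, so we may differentiate under the integral.

(b) Let $\tau$ be the hitting time of $x_1$. For suitable constants $C$ and $\nu$, the increasing function $\varphi(x)=-Ce^{-\nu x}$ satisfies $\A\varphi-u\varphi'\le-1$ on $[x_1,\beta)$. Thus $\E_x\tau\le C$, and
\[
\E_xD_\tau=x-x_1+\E_x\int_0^\tau\mu(X_t)dt\le C .
\]
This gives the first bound.

With $w$ as in \eqref{scale}, we have $(w(v_q'-1))'=w(qv_q-g)/a$. The right-hand side is bounded, so $w(v_q'-1)$ has a limit at $\beta$. The limit is zero, by \eqref{scale} and the boundedness of $v_q$. Therefore
\[
v_q'(x)-1=\int_x^\beta\frac{w(\xi)}{w(x)}\,\frac{g(\xi)-qv_q(\xi)}{a(\xi)}\,d\xi\le C(\beta-x),
\]
since $v_q\ge0$ and $w(\xi)/w(x)\le C$ for $\xi\ge x$. The last claim follows from the first bound and dominated convergence.
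\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:exit}]
Let $u$ denote the rate of the deviation. Reflection at $x$ does not contribute to $d(X_t-x)^2$. So $(X_t-x)^2$ has drift $\sigma^2+2(X_t-x)(\mu-u)$, which lies in $[c,C]$ before $\theta$ when $\eps$ is small. This gives $\E_x\theta\asymp\eps^2$ and $\E_x(X_{\theta\wedge t}-x)^2\le Ct$. It also gives $\E_x[\theta-t\mid\mathcal F_t]\le C\eps^2$ on $\{\theta>t\}$, whence
\[
\E_x\theta^2=2\E_x\int_0^\theta(\theta-t)dt\le C\eps^4 .
\]
The bounds on $D$ follow from $D_t=x-X_t+\int_0^t\mu(X_s)ds+\int_0^t\sigma(X_s)dW_s$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:comp}]
Let $w(x)=\exp(-\int_0^xu/a)$. On a component of $\{\varphi<0\}$ we have $a(w\varphi')'\le w(\lambda+\gamma)\varphi<0$. At the left end of the component, $\varphi'\le0$. So $\varphi'<0$ throughout, and the component is unbounded. On it $a\varphi''\le\lambda\varphi$, so $\varphi$ decreases at least quadratically. This contradicts the lower bound, and proves the comparison principle and uniqueness.

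The function $e_\lambda(x)=x+\sqrt{a/\lambda}\,e^{-x\sqrt{\lambda/a}}$ satisfies $e_\lambda'(0)=0$ and $(\lambda-L)e_\lambda\ge\lambda x$. Also $(\lambda-L)1=\lambda+\gamma$. Hence the solutions on $[0,n]$ with $\varphi'(0)=0=\varphi(n)$ are bounded in absolute value by $C(1+e_\lambda)$. A subsequence converges to $R_\lambda p$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:bvp}]
\emph{Step 1. Uniqueness.} We may assume that $\beta>0$. The difference $d$ of two solutions satisfies $ad''=ud'+qd$ on $(0,\beta)$, with $d(0)=0$. If $d'(0)\ne0$, then $|d'|$ is increasing and at least $cx^2$. This contradicts $d'(\beta)=0$ if $\beta<\infty$, and linear growth if $\beta=\infty$. So $d=0$.

\emph{Step 2. The case $u\in\U_0$.} Put $z_q=R_q(x+\gamma)\ge0$ and $v_q(x)=\int_0^xz_q$. Integration gives \eqref{ode}. For $q<q'$ we have $z_q-z_{q'}=(q'-q)R_qz_{q'}\ge0$. Comparison with $1+e_q/q$ gives (a) with $\rho=\sqrt{a/q}$.

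If $u(x_1)>0$, put $\varrho(x)=\int_x^\infty w(\xi)/w(x)\,d\xi\le x_1+a/u(x_1)$. Then $a\varrho'-u\varrho=-a$, so $L\varrho=0$ and $\varrho'(0)=-1$. Comparison with $1+(x+\varrho)/q$ gives the other bound in (a).

\emph{Step 3. Limits.} Let $u_n$ and $q_n$ be as in (b), with solutions $v_n$ and derivatives $z_n$. By Step 2, a subsequence of $v_n$ converges locally uniformly to some $v$. If $\beta=\infty$, the $z_n$ are locally equi-Lipschitz, and we can pass to the limit in \eqref{ode}.

If $\beta<\infty$, take $x'>\max\{x,\beta\}$. By \eqref{ode},
\[
1-z_n(x)=e^{-\int_x^{x'}u_n/a}\big(1-z_n(x')\big)+\frac1a\int_x^{x'}e^{-\int_x^\xi u_n/a}(q_nv_n-f)(\xi)\,d\xi .
\]
The right-hand side tends to $0$ if $x\ge\beta$. If $x<\beta$, it tends to
\[
\frac1a\int_x^\beta e^{-\int_x^\xi u/a}(qv-f)(\xi)\,d\xi .
\]
So $v$ is $C^1$ and solves \eqref{ode}. By Step 1 the whole sequence converges, which proves (b). Every $u\in\U$ is an a.e.\ limit of elements of $\U_0$, so existence and (a) hold in general. The last formula gives (c), because $u$ and $v_q$ are non-decreasing and $f\ge0$.

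\emph{Step 4. Proof of (d).} As in \cite[Lemma 4.1]{BLR}, apply It\^o's formula to $e^{-qt}v_q(X_t)$, whose space derivative is locally Lipschitz on the range of $X$. Use stopping times that increase to the absorption time. The terminal term vanishes in the limit, because $v_q(0)=0$, $v_q\le C(1+x^2)$, and $X_t\le x+\sigma W_t$ before absorption. Monotone convergence then identifies $v_q$ with the cost below $\beta$. On $[\beta,\infty)$ we use continuity and $z_q=1$.
\end{proof}

\begin{proof}[\bf Continuity of $u$ in Lemma \ref{lem:mild} when $m=\infty$]
Suppose that $\Delta=u(x_0)-u(x_0-)>0$ for some $x_0\in(b,\beta)$. For $q\ge1$ put $\nu=\sqrt{q/a}$ and $G(x)=e^{-\nu|x|}/(2a\nu)$. Then $G$ is the fundamental solution of $q-a\partial^2$. For bounded $e$ and $y>0$,
\begin{equation}\label{green}
\|G'*e\|_\infty\le\frac{\|e\|_\infty}{a\nu},\qquad\operatorname{Lip}(G'*e)\le\frac{2\|e\|_\infty}a,\qquad G(0)-G(y)\ge\frac{\min\{y,1/\nu\}}{4a}.
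\end{equation}

Let $I=[x_0-2\eta,x_0+2\eta]\subset(b,\beta)$. Define $\tilde e_q=u(1-z_q)-u(x_0-)-\Delta\mathbf 1_{[x_0,\infty)}$ on $I$, and $\tilde e_q=0$ elsewhere. Differentiating \eqref{ode} gives $qz_q-az_q''=x+(u(1-z_q))'$. Hence
\[
z_q=\Delta G(\cdot-x_0)+x/q+G'*\tilde e_q+\psi_q\quad\text{on }I,\qquad\text{where }a\psi_q''=q\psi_q .
\]
The functions $\psi_q$ are bounded on $I$ uniformly in $q\ge1$, since all the other terms are. Consequently
\[
|\psi_q|+|\psi_q'|\le C(1+\nu)e^{-\nu\eta}\quad\text{on }[x_0-\eta,x_0+\eta].
\]
In particular, $z_q\to0$ uniformly near $x_0$ as $q\to\infty$.

By shrinking $\eta$ and then taking $Q$ large, we can therefore make $\|\tilde e_q\|_\infty$ as small as we wish for all $q\ge Q$. By \eqref{green}, $\eta$ and $Q$ can then be chosen so that
\[
z_q(x_0)-z_q(x_0+y)\ge\frac\Delta{8a}\min\{y,\sqrt{a/q}\},\qquad q\ge Q,\quad0<y\le\eta .
\]
For $q<Q$, the functions $qz_q$ are uniformly Lipschitz on $I$, by \eqref{ode} and Lemma \ref{lem:bvp}(a). Since $m=\infty$, monotone convergence yields
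\[
\frac1y\int q\big(z_q(x_0)-z_q(x_0+y)\big)dF\to\infty\qquad\text{as }y\downarrow0 .
\]
However, \eqref{mean} and $\int qz_q(x_0)dF\le x_0$ show that this expression is at most $-1$ for a.e.\ $y$. This contradiction proves that $\Delta=0$.
\end{proof}

\end{document}
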